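# A short proof of the one-step bounds for the Difference-of-Convex algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotaru, Patrinos and Glineur bounded the objective decrease in one iteration of the Difference-of-Convex algorithm (DCA) when one of the two terms may be hypoconvex. Their theorem has eight parameter regimes, proved by four separate sum-of-squares identities and a symmetry. We obtain all the regimes from one inequality with a free scalar parameter. The decrease is the sum of two linearization errors, which we bound separately: one by the Cauchy–Schwarz inequality, the other by comparison with quadratics. Three values of the parameter then give all the constants, including those for a nonsmooth term. The proof uses only basic facts about convex functions.

## I. Introduction

This note concerns the problem

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=f_1(x)-f_2(x), \tag{DC}
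$$

where each $f_j$ has curvature between $\mu_j$ and $L_j$. One of the $\mu_j$ may be negative, and one of the $L_j$ may be infinite. DCA [1] treats (DC) by repeatedly linearizing $f_2$ and minimizing the resulting model. Its progress towards a critical point is measured by the difference between a subgradient of $f_1$ and a subgradient of $f_2$.

For convex terms, Abbaszadehpeivasti, de Klerk and Zamani [2] derived rates in this measure by performance estimation [3], [4]. Rotaru, Patrinos and Glineur [5] shortened the argument, allowed a hypoconvex term, and proved the eight-regime theorem considered here. Their later paper [6], whose proofs are also guided by performance estimation, has six regimes and lets only $f_2$ be hypoconvex. Gratton and Toint [7] gave an elementary proof of the order of convergence for differentiable convex terms with $f_1$ strongly convex. It does not give the constants of [2], [5] or cover hypoconvex terms.

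The simplest proof of the full theorem known to us is that of [5]. It combines interpolation inequalities for both functions, with a multiplier that depends on the regime. The result is a quadratic form in three vectors, with coefficients rational in four parameters. This form is decomposed into squares in four different ways, and the signs of the weights are checked each time.

We instead bound each function on its own, before any regime is selected.

- Lemma 4.1 gives two lower bounds on the linearization error of a single function. One has a surplus of $\lambda$ times the squared step length, and the other has a deficit of the same size.
- Adding them gives Proposition 3.1, a descent inequality valid for an interval of values of $\lambda$.
- The one-step theorem of [5] (Theorem 3.1) follows by substituting three values of $\lambda$ into two scalar formulas. The sublinear rates (Theorem 3.2) follow by summation.

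The two theorems are due to [5], and to [2] in the convex cases treated there. Our contribution is the proof through Lemma 4.1 and Proposition 3.1.

## II. Theoretical background

**Definition 2.1.** Let $L\in(0,\infty]$ and $-\infty<\mu<L$. The class $\mathcal F_{\mu,L}$ consists of the proper lower semicontinuous functions $f$ on $\mathbb R^d$ such that $f-\frac\mu2\|\cdot\|^2$ is convex and, if $L<\infty$, $\frac L2\|\cdot\|^2-f$ is convex.

When $\mu<0$, such a function is called *hypoconvex*. We set $\partial f(z):=\partial\big(f-\frac\mu2\|\cdot\|^2\big)(z)+\mu z$, which is the usual subdifferential when $f$ is convex. If $L<\infty$, then $f$ is differentiable and $\partial f(z)=\{\nabla f(z)\}$. The subgradient inequalities of the two convex functions in Definition 2.1 say that, for $g\in\partial f(z)$ and all $w$,

$$
\tfrac\mu2\|w-z\|^2\le f(w)-f(z)-\langle g,w-z\rangle\le\tfrac L2\|w-z\|^2. \tag{1}
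$$

The upper bound is omitted when $L=\infty$.

**Assumption 2.1.** We have $f_1\in\mathcal F_{\mu_1,L_1}$ and $f_2\in\mathcal F_{\mu_2,L_2}$, with at least one of $L_1,L_2$ finite. Either $\mu_1+\mu_2>0$ or $\mu_1=\mu_2=0$.

**DCA iteration.** Given $x$, choose

$$
g_2\in\partial f_2(x),\qquad x^+\in\operatorname*{argmin}_w\,\{f_1(w)-\langle g_2,w\rangle\}. \tag{DCA}
$$

As in [5], we consider iterations for which the minimizer and the subgradients involved exist. By optimality, $g_1^+:=g_2$ belongs to $\partial f_1(x^+)$. Define the linearization errors

$$
\begin{aligned}
D_1&:=f_1(x)-f_1(x^+)-\langle g_1^+,x-x^+\rangle,\\
D_2&:=f_2(x^+)-f_2(x)-\langle g_2,x^+-x\rangle .
\end{aligned}
$$

The inner products cancel in their sum, so

$$
F(x)-F(x^+)=D_1+D_2. \tag{2}
$$

This identity underlies the classical descent estimate for DCA [1] and is also the starting point in [5], [7].

**Notation.** For arbitrary $g_1\in\partial f_1(x)$ and $g_2^+\in\partial f_2(x^+)$, put

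$$
G:=g_1-g_2=g_1-g_1^+,\qquad G^+:=g_1^+-g_2^+=g_2-g_2^+ .
$$

Thus $G$ is a difference of subgradients of $f_1$ alone, and $G^+$ of $f_2$ alone. We use $1/\infty=0$ and $1/0=\infty$.

## III. Rates for the smooth case

When $\mu_1>-\mu_2>0$, write

$$
S:=\mu_1^{-1}+\mu_2^{-1}+L_2^{-1},\qquad E:=L_1^{-1}\big(2+L_2/\mu_2\big).
$$

**Theorem 3.1 (One-step decrease; [5, Theorem 3.1]).** Let Assumption 2.1 hold, and let the parameters lie in the domain of regime $p_i$ of Table I, where $i\in\{1,\dots,8\}$. Then one iteration of (DCA) satisfies

$$
F(x)-F(x^+)\ge\tfrac12\sigma_i\|G\|^2+\tfrac12\sigma_i^+\|G^+\|^2, \tag{3}
$$

and $\sigma_i,\sigma_i^+\ge0$.

**Table I.** Regimes $p_2,p_4,p_6,p_8$ are obtained from $p_1,p_3,p_5,p_7$ by exchanging $(\mu_1,L_1)$ with $(\mu_2,L_2)$ and $\sigma$ with $\sigma^+$. Entries with an infinite $L_j$ or with $\mu_1=0$ are read as limits. In particular, $\sigma_3=0$ if $L_1=\infty$.

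| Regime | $\sigma_i$ | $\sigma_i^+$ | Domain |
|---|---|---|---|
| $p_1$ | $\dfrac{L_2-\mu_1}{L_2(L_1-\mu_1)}$ | $\dfrac1{L_2}\Big(1+\dfrac{L_2^{-1}-L_1^{-1}}{\mu_1^{-1}-L_1^{-1}}\Big)$ | $L_1\ge L_2>\mu_1\ge0$; if $\mu_2<0$, also $S\le E$ |
| $p_3$ | $\dfrac{L_1^{-1}S}{S-L_1^{-1}}$ | $\dfrac1{L_2+\mu_2}$ | $\mu_2<0$; $L_2>\mu_1$; $E\le S\le0$ |
| $p_5$ | $0$ | $\dfrac{\mu_1+\mu_2}{\mu_2^2}$ | $\mu_2<0$; $S>0$ |
| $p_7$ | $0$ | $\dfrac{L_2+\mu_1}{L_2^2}$ | $\mu_1\ge L_2$; if $\mu_2<0$, also $S\le0$ |

The constants are those of [5, Table I], and conditions implied by Assumption 2.1 are not repeated. Two domains are slightly larger than in [5], where $p_5$ also requires $S>E$ and $p_7$ requires $\mu_1>L_2$. With these enlargements the regimes cover all parameters allowed by Assumption 2.1 (Remark 4.1).

**Theorem 3.2 (Sublinear rates; [5, Theorem 3.2]).** Under the hypotheses of Theorem 3.1, let $x^0,\dots,x^N$ be DCA iterates, with $g_j^k\in\partial f_j(x^k)$ and $g_1^{k+1}=g_2^k$. Put $p_i:=\sigma_i+\sigma_i^+$ and $m:=\frac12\min_{0\le k\le N}\|g_1^k-g_2^k\|^2$. Then

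$$
p_iN\,m\le F(x^0)-F(x^N).
$$

If moreover $L_1>\mu_2$ and $F^*:=\inf F>-\infty$, then

$$
\Big(p_iN+\frac1{L_1-\mu_2}\Big)m\le F(x^0)-F^*.
$$

Every constant in Table I is a value of one of two functions. For a class $\mathcal F_{\mu,L}$ and $0\le\lambda\le\mu$, let

$$
A(\lambda):=\Big(L+\frac{\lambda\mu}{\mu-\lambda}\Big)^{-1},
$$

where the fraction is $0$ if $\lambda=0$ and $\infty$ if $\lambda=\mu>0$. For $\lambda\ge\max\{0,-\mu\}$, let

$$
q_\lambda(c):=\frac1c+\frac\lambda{c^2},\qquad
B(\lambda):=\begin{cases}q_\lambda(L)&\text{if }\mu\ge0,\\ \min\{q_\lambda(L),q_\lambda(\mu)\}&\text{if }\mu<0.\end{cases}
$$

Both $A$ and $B$ are nonnegative, and both vanish when $L=\infty$. We write $A_j,B_j$ when $(\mu,L)=(\mu_j,L_j)$.

**Proposition 3.1 (One inequality for all regimes).** Let $f_j\in\mathcal F_{\mu_j,L_j}$ for $j=1,2$. If $\max\{0,-\mu_2\}\le\lambda\le\mu_1$, then one iteration of (DCA) satisfies

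$$
F(x)-F(x^+)\ge\tfrac12A_1(\lambda)\|G\|^2+\tfrac12B_2(\lambda)\|G^+\|^2. \tag{4}
$$

The same holds after exchanging $(\mu_1,L_1,G)$ with $(\mu_2,L_2,G^+)$.

## IV. Proofs

### A. Two bounds on a linearization error

**Lemma 4.1.** Let $f\in\mathcal F_{\mu,L}$, $g_y\in\partial f(y)$ and $g_z\in\partial f(z)$. Put

$$
s:=y-z,\qquad u:=g_y-g_z,\qquad D:=f(y)-f(z)-\langle g_z,s\rangle .
$$

(a) If $0\le\lambda\le\mu$, then $2D\ge A(\lambda)\|u\|^2+\lambda\|s\|^2$.

(b) If $\lambda\ge\max\{0,-\mu\}$, then $2D\ge B(\lambda)\|u\|^2-\lambda\|s\|^2$.

*Proof.* If $L=\infty$, then $A=B=0$ and both claims follow from $2D\ge\mu\|s\|^2$. So let $L<\infty$, and define $v$ by

$$
u=\mu s+(L-\mu)v .
$$

Use (1) to bound $f(y-v)$ from below around $z$ and from above around $y$:

$$
f(z)+\langle g_z,s-v\rangle+\tfrac\mu2\|s-v\|^2\le f(y)-\langle g_y,v\rangle+\tfrac L2\|v\|^2 .
$$

This says $2D\ge2\langle u,v\rangle+\mu\|s-v\|^2-L\|v\|^2$, that is,

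$$
2D\ge\mu\|s\|^2+(L-\mu)\|v\|^2. \tag{5}
$$

(a) Let $\lambda<\mu$. Applying Cauchy–Schwarz to $\|u\|\le\mu\|s\|+(L-\mu)\|v\|$ gives

$$
\|u\|^2\le\Big(\frac{\mu^2}{\mu-\lambda}+L-\mu\Big)\Big((\mu-\lambda)\|s\|^2+(L-\mu)\|v\|^2\Big).
$$

The first factor is $1/A(\lambda)$, and the second is at most $2D-\lambda\|s\|^2$ by (5). If $\lambda=\mu$, the claim follows directly from (5): either $\mu>0$ and $A=0$, or $\mu=0$, $A=1/L$ and $u=Lv$.

(b) We may assume from the start that $\mu\le0$, since replacing a positive $\mu$ by $0$ enlarges the class and leaves $B$ unchanged.

Exchanging $y$ and $z$ changes the signs of $s,u,v$ and turns $D$ into $\langle u,s\rangle-D$. Adding the two versions of (5) gives $\langle u,s\rangle\ge\mu\|s\|^2+(L-\mu)\|v\|^2$, that is, $\langle v,s\rangle\ge\|v\|^2$. Hence $\|v\|\le\|s\|$, and we can write $\|s\|^2=a+b$ with $b:=\|v\|^2$ and $a\ge0$. By (5), and because $\mu\le0$,

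$$
\begin{aligned}
2D&\ge\mu a+Lb,\\
\|u\|^2&=\mu^2(a+b)+2\mu(L-\mu)\langle v,s\rangle+(L-\mu)^2b\;\le\;\mu^2a+L^2b .
\end{aligned}
$$

The right-hand sides are the values of $2D$ and $\|u\|^2$ for a quadratic with eigenvalues $\mu$ and $L$. By definition, $B=B(\lambda)\ge0$ satisfies $Bc^2\le c+\lambda$ for both $c=\mu$ and $c=L$. Therefore

$$
B\|u\|^2\le(\mu+\lambda)a+(L+\lambda)b\le2D+\lambda\|s\|^2. \qquad\blacksquare
$$

Inequality (5) is the known interpolation inequality of [4], [8], on which [5] also relies. Its derivation from a trial point, and the symmetrization in (b), are textbook arguments [9, Theorem 2.1.5]. Lowering a positive $\mu$ to $0$ is also used in [2].

*Proof of Proposition 3.1.* Apply (a) to $f_1$ with $(y,z)=(x,x^+)$, and (b) to $f_2$ with $(y,z)=(x^+,x)$:

$$
\begin{aligned}
2D_1&\ge A_1(\lambda)\|G\|^2+\lambda\|x-x^+\|^2,\\
2D_2&\ge B_2(\lambda)\|G^+\|^2-\lambda\|x-x^+\|^2 .
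\end{aligned}
$$

Add these and use (2). For the exchanged statement, apply (b) to $f_1$ and (a) to $f_2$. $\blacksquare$

### B. Proof of Theorem 3.1

By the last sentence of Proposition 3.1, it suffices to treat the odd regimes. For each, we give a $\lambda$ allowed in (4) with $A_1(\lambda)=\sigma_i$ and $B_2(\lambda)=\sigma_i^+$.

If $\mu_2\ge0$, every $\lambda\in[0,\mu_1]$ is allowed and $B_2(\lambda)=q_\lambda(L_2)$. If $\mu_2<0$, factor

$$
q_\lambda(L_2)-q_\lambda(\mu_2)=(L_2^{-1}-\mu_2^{-1})\,\tau(\lambda),\qquad \tau(\lambda):=1+\lambda(\mu_2^{-1}+L_2^{-1}).
$$

The first factor is positive. So $B_2(\lambda)$ equals $q_\lambda(L_2)$ when $\tau(\lambda)\le0$, and $q_\lambda(\mu_2)$ otherwise. Any $\lambda\in[0,\mu_1]$ with $\tau(\lambda)\le0$ is allowed, because then $1+\lambda/\mu_2\le0$, that is, $\lambda\ge-\mu_2$.

**Regimes $p_5$ and $p_7$.** Take $\lambda=\mu_1>0$. It is allowed since $\mu_1+\mu_2>0$, and $A_1=0$. If $\mu_2<0$, then $\tau(\mu_1)=\mu_1S$. Hence $B_2=q_{\mu_1}(\mu_2)=\sigma_5^+$ in regime $p_5$, and $B_2=q_{\mu_1}(L_2)=\sigma_7^+$ in regime $p_7$.

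**Regime $p_3$.** Take the root of $\tau$, given by $\lambda^{-1}=-\mu_2^{-1}-L_2^{-1}=\mu_1^{-1}+|S|$. It lies in $(0,\mu_1]$, and

$$
A_1=\frac1{L_1+|S|^{-1}}=\sigma_3,\qquad
B_2=\frac1{L_2}\Big(1-\frac{\mu_2}{L_2+\mu_2}\Big)=\sigma_3^+ .
$$

**Regime $p_1$.** Here $L_2<\infty$. Take $\lambda=\mu_1\frac{L_1-L_2}{L_1-\mu_1}\in[0,\mu_1]$, read as $\mu_1$ if $L_1=\infty$. If $\mu_2<0$, then

$$
(\mu_1^{-1}-L_1^{-1})\,\tau(\lambda)=\mu_1^{-1}-L_1^{-1}+\Big(1-\frac{L_2}{L_1}\Big)(\mu_2^{-1}+L_2^{-1})=S-E, \tag{6}
$$

so $\tau(\lambda)\le0$. For either sign of $\mu_2$ we thus get

$$
A_1=\Big(L_1+\mu_1\frac{L_1-L_2}{L_2-\mu_1}\Big)^{-1}=\sigma_1,\qquad
B_2=\frac1{L_2}\Big(1+\frac\lambda{L_2}\Big)=\sigma_1^+ . \qquad\blacksquare
$$

**Remark 4.1 (The regimes cover all parameters).** Up to symmetry, either $\mu_1,\mu_2\ge0$ and $L_1\ge L_2$, or $\mu_2<0$. In the first case $p_1$ or $p_7$ applies. In the second, if none of $p_3,p_5,p_7$ applies, then $S\le0$, $L_2>\mu_1$ and $S<E$. Since $\mu_1^{-1}>L_1^{-1}$ and $\mu_2^{-1}+L_2^{-1}<0$, the second equality in (6) forces $L_1>L_2$. So $p_1$ applies.

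**Remark 4.2 (Where the three values come from).** One finds them by maximizing $A_1+B_2$. For $\mu_1>0$ and finite $L_1,L_2$, we have $A_1'(\lambda)=-t^{-2}$ with $t=L_1-\lambda(L_1-\mu_1)/\mu_1$. The function $B_2$ is the minimum of at most two affine functions, so the sum is concave. Regime $p_1$ uses its stationary point $t=L_2$, regime $p_3$ its kink, and regimes $p_5$ and $p_7$ the right endpoint of the allowed interval.

### C. Proof of Theorem 3.2

This step follows [5] and [2, Lemma 2.1]. By (3), each iteration decreases $F$ by at least $p_im$. Summing over the $N$ iterations gives the first bound.

For the second, it suffices to show $F(x^N)-F^*\ge m/(L_1-\mu_2)$. This is clear if $L_1=\infty$. Otherwise put $G^N:=g_1^N-g_2^N$. The upper bound in (1) for $f_1$ and the lower bound for $f_2$ give, for every $h$,

$$
F^*\le F(x^N-h)\le F(x^N)-\langle G^N,h\rangle+\tfrac{L_1-\mu_2}2\|h\|^2 .
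$$

Take $h=G^N/(L_1-\mu_2)$ and use $\frac12\|G^N\|^2\ge m$. $\blacksquare$

## V. Conclusion

The eight one-step bounds of [5] are instances of inequality (4) and its mirror image. The estimates for $f_1$ and $f_2$ interact only through the term $\lambda\|x-x^+\|^2$, which one function supplies and the other uses. All the work with vectors is therefore done in one lemma about a single function, and the regimes reduce to the choice of one scalar. We have not addressed the tightness conjectures of [5].
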